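# Smooth And Spatially Adaptive Probabilistic Regression Trees With Fixed Lognormal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic regression (PR) tree is a regression tree convolved with a noise density, and one noise vector serves all its leaves. This single scale seems to force a choice between exploiting smoothness and resolving local features. We show that lognormal noise removes this choice. For any fixed noise vector, one penalized least-squares PR tree attains the minimax rate, up to logarithms, on all isotropic, anisotropic and mixed Besov balls strictly above the critical smoothness for embedding in $L^2$. There is no upper limit on the smoothness. Splits lie on a fine grid, predictions are clipped, and we assume a bounded regression function, a bounded design density and Gaussian errors. For integrability $1\le q\le 2$ and effective smoothness at least $1/q$, a greedy procedure that inserts groups of splits attains the same exponent, with polynomially many arithmetic operations in fixed dimension. Gaussian noise behaves differently: on a linear function with one jump, Gaussian PR trees approximate at no better rate than standard trees, whatever the noise vector.

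## 1 Introduction

Regression trees [6] can place small regions where the regression function is irregular and large ones elsewhere. This spatial adaptivity is a main theoretical reason to prefer them to kernel methods [8, 9, 21]. Being piecewise constant, however, they gain nothing from smoothness beyond one derivative. Alkhoury et al. [2] introduced PR trees to lift this limit. They proved consistency for Sobolev smoothness in $(1,2)$, assuming that all regions shrink, and left the noise density and its scale to validation.

Does a tree smoothed in this way keep its spatial adaptivity? There is reason to doubt it. Smooth parts of the function call for wide smoothing, singularities call for narrow smoothing, and a PR tree has one scale per variable.

We show that the answer depends on the noise density. Our contributions are the following.

1. With lognormal noise of any fixed scale, $K$-leaf PR trees approximate Besov functions of effective smoothness $\alpha$ and integrability $q\le2$ at the rate $K^{-\alpha}$, up to logarithms, for every $\alpha>1/q-1/2$.
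2. For bounded regression functions, bounded design densities and Gaussian errors, one penalized and clipped tree is minimax up to logarithms on all these classes at once. It also adapts to irrelevant variables.
3. When $1\le q\le2$ and $\alpha\ge1/q$, a polynomial-time greedy procedure attains the same exponent in fixed dimension.
4. One lognormal tree can imitate ensembles of standard or smoothed trees with arbitrary scales. Gaussian trees, in contrast, cannot beat the approximation rate $K^{-1}$ on the classes with $q=1/\alpha$, however large $\alpha$ is.

These properties have a price. The trees we construct have tiny regions, very large weights and some splits outside the range of the data, so we make no claim about their interpretability. We count exact arithmetic operations, and we do not analyze the one-split-at-a-time algorithm of [2].

Section 2 reviews related work. Section 3 states the rates, Section 4 compares noise distributions, and Section 5 concludes. All proofs are in the Supplementary Material.

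## 2 Related Work

For standard trees, Donoho [8] proved near-minimax adaptation of optimal dyadic partitions to anisotropic smoothness. Xu, Ghosh and Tan [21] treat non-dyadic trees on piecewise sparse anisotropic Besov classes, and Xu, Cai and Tan [20] study the spatial adaptation of CART. Piecewise constant fits confine such results to smoothness at most one. Polynomial leaves raise the limit according to their degree [1].

Among smoothed trees, the Bayesian ensembles of Linero and Yang [13] adapt to all Hölder smoothness through a prior on bandwidths. Hölder classes are spatially homogeneous, and linear methods are already optimal on them. Linear methods become suboptimal on Besov classes with $q<2$ [9], where wavelet shrinkage and deep networks [17] succeed. For PR trees, Seiller et al. [15] extended consistency to ensembles. We know of no earlier result for a single tree with constant leaves, smoothed or not, that covers $q<2$ at every smoothness.

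Closest to our proofs is the theory of approximation by translates. DeVore and Ron [7] obtain nonlinear rates without dilations for kernels such as surface splines, up to a saturation order. Hangelbroek and Ron [12] remove saturation by using Gaussians whose widths vary from term to term. Dũng and Micchelli [10] treat mixed smoothness with a kernel matched to the class. We borrow from [7, 12] the plan of deconvolving band-limited atoms, sampling, truncating and distributing a budget. What is new is that one fixed kernel has no saturation and needs no dilations. Specially built universal activations are also known [14], but they come without control of the parameters. Here each split is described by $O(\log K)$ bits, which is what allows statistical conclusions.

## 3 Probabilistic Regression Trees With Lognormal Noise

We observe $n\ge3$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^p$ has law $\mu$ and

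$$Y=f(\mathbf X)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\tilde\sigma^2)\text{ independent of }\mathbf X,\qquad \|f\|_\infty\le B.\tag{1}$$

The constants $B$ and $\tilde\sigma$ are known. We write $\|\cdot\|$, $\|\cdot\|_\mu$ and $\|\cdot\|_n$ for the $L^2$ norms under Lebesgue measure on the cube, under $\mu$ and under the empirical measure.

A tree $T$ partitions $\mathbb R^p$ into $|T|$ hyper-rectangles $\mathcal R_k$ by recursive axis-parallel splits. Given a density $\phi$ on $\mathbb R$ and a noise vector $\boldsymbol\sigma\in(0,\infty)^p$, a PR tree [2] is a function

$$\sum_{k=1}^{|T|}\gamma_k\Psi(\mathbf x;\mathcal R_k,\boldsymbol\sigma),\qquad \Psi(\mathbf x;\mathcal R,\boldsymbol\sigma)=\int_{\mathcal R}\prod_{i=1}^p\frac1{\sigma_i}\phi\Big(\frac{u_i-x_i}{\sigma_i}\Big)d\mathbf u.\tag{2}$$

In this section $\boldsymbol\sigma$ is arbitrary and does not depend on $n$ or $f$. Let $\xi$ have density $\phi$, and let $\chi(\omega)=\mathbb Ee^{i\omega\xi}$.

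**Assumption A.** There are $C,c>0$ and $\omega_0\ge2$ such that:

- (A1) $\chi$ has no real zero, and $\mathbb E|\xi|^r\le e^{Cr^2}$ for all integers $r\ge1$.
- (A2) $|\chi(\omega')|\le Ce^{-c(\log^2\omega'-\log^2\omega)}|\chi(\omega)|$ for $\omega'\ge\omega\ge\omega_0$.
- (A3) $\chi$ extends holomorphically to $\{|\zeta|>\omega_0,\ |\arg\zeta|<\pi/4\}$, where $|\chi(\zeta)|\ge e^{-C\log^2|\zeta|}$.

Every lognormal density satisfies Assumption A (Lemma A.1). The lognormal is one of the densities tried in the experiments of [2].

**Illustration.** The standard lognormal density obeys
$$\phi(e^{-r}x)=e^{r-r^2/2}\,x^r\phi(x).$$
At scale $e^{-r}$ near the origin, it thus resembles the truncated power $x_+^r$, which generates splines of degree $r$. Informally, one density contains splines at all scales. Their degree tends to infinity, which prevents saturation. It grows only logarithmically with the resolution, which keeps local features cheap.

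**Function classes.** For $\mathbf j\in\mathbb N^p$ put $|\mathbf j|=\sum_ij_i$. Let
$$0<q\le2,\qquad\kappa=1/q-1/2,\qquad\alpha>\kappa.$$
The class $\mathcal F^\alpha_q(\rho)$ consists of the restrictions to $[0,1]^p$ of sums $\sum_{\mathbf j\in\mathbb N^p}f_{\mathbf j}$, where $f_{\mathbf j}\in L^2(\mathbb R^p)$ and

$$\operatorname{supp}\widehat{f_{\mathbf j}}\subset\prod_{i=1}^p[-2^{j_i},2^{j_i}],\qquad\|f_{\mathbf j}\|_{L^q(\mathbb R^p)}\le\rho\,2^{-\alpha|\mathbf j|}.\tag{3}$$

By the Littlewood–Paley definition of Besov spaces, this class contains, for suitable $\rho$:

- the isotropic balls of smoothness $s$, with $\alpha=s/p$;
- the anisotropic balls of smoothness $(s_1,\dots,s_p)$, with $1/\alpha=\sum_i1/s_i$;
- the balls of dominating mixed smoothness $s$, with $\alpha=s$.

Here $q$ is the integrability index and the fine index is arbitrary. On the cube, balls with $q>2$ are contained in balls with $q=2$. The class also contains a Hölder ball of order $p\alpha$, so its minimax risk under the uniform design is at least $cn^{-2\alpha/(2\alpha+1)}$ [16].

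**Parameter estimation.** Let $\mathbb G_b=2^{-b}\mathbb Z\cap[-2^b,2^b]$. Let $\mathcal T_n$ be the set of trees whose splitting points lie in $\mathbb G_{b_n}$, with $b_n=\lceil\log^2n\rceil$. For each tree, $\hat f_T$ is the least-squares fit of the form (2), computed with the pseudo-inverse as in [2]. Define

$$\operatorname{crit}(T)=\|Y-\hat f_T\|_n^2+\lambda|T|,\qquad\lambda=C_0(\tilde\sigma^2+B^2)\frac{L_n}n,\qquad L_n=\log^2n+\log p,\tag{4}$$

where $C_0$ is a large absolute constant. We write $[g]$ for $g$ clipped to $[-B,B]$.

**Rates of convergence.** The approximation error is the heart of the matter.

**Proposition 1.** *Under Assumption A, there is $C=C(p,\alpha,q,\phi,\boldsymbol\sigma)$ with the following property. For all $f\in\mathcal F^\alpha_q(\rho)$, $N\ge2$ and integers $b\ge C\log N$, some PR tree $g$ with splitting points in $\mathbb G_b$ has at most $CN(\log N)^{6p+1}$ leaves and satisfies*
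$$\|f-g\|\le C\rho\,N^{-\alpha}(\log N)^{p+1}.$$

The estimation error follows from standard model selection arguments [5, 11], which need no bound on the weights.

**Proposition 2.** *In model (1), every data-dependent $\hat T\in\mathcal T_n$ satisfies*
$$\mathbb E\|[\hat f_{\hat T}]-f\|_\mu^2\le16\,\mathbb E\big[\operatorname{crit}(\hat T)-\|Y-f\|_n^2\big]+17\lambda.$$

Together these give our main result.

**Theorem 1.** *Assume (1) and Assumption A, and let $\hat T$ minimize (4) over $\mathcal T_n$. Suppose that $f$ depends on $d\le p$ variables whose joint density is bounded, and that as a function of these variables it belongs to $\mathcal F^\alpha_q(\rho)$, with $0<q\le2$ and $\alpha>1/q-1/2$. Then*
$$\mathbb E\|[\hat f_{\hat T}]-f\|_\mu^2\le C(\log n)^{6d+1}\Big(\frac{\log^2n+\log p}n\Big)^{\frac{2\alpha}{2\alpha+1}}.$$
*The constant depends only on $d,\alpha,q,\rho,B,\tilde\sigma,\phi$, the density bound and the noise levels of the $d$ variables.*

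The estimator knows neither $\alpha,q,\rho$, nor the type of anisotropy, nor the relevant variables. Nothing is assumed about the diameters of its regions. For mixed smoothness the exponent does not depend on the dimension.

**Greedy growth.** Exhaustive search can be avoided on a large part of this range. A *$b$-cell* is a cube of side $2^{-b}$ with corners in $\mathbb G_b^p$. In a tree with splitting points in $\mathbb G_b$, a $b$-cell lies within one leaf, and at most $2p$ further splits make it a leaf. We call this *inserting* the cell.

Section B.3 defines a list of groups of cells, called *patches*, which depends only on $n,p,\phi,\boldsymbol\sigma$. There are at most $ne^{C\sqrt{\log n}}$ patches. Each has at most $e^{C\sqrt{\log n}}$ cells, and a level between $0$ and $\lceil\log_2n\rceil$. For each $m_0$ in this range, grow a tree as follows.

1. Starting from the root, insert all patches of level at most $m_0$.
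2. Repeat $2^{m_0}$ times: insert the patch that gives the smallest residual sum of squares after refitting all weights.

Among the resulting trees, let $\hat T_{\rm gr}$ minimize (4). Step 2 applies the splitting criterion of [2] to groups of splits. In total, the procedure solves at most $n^{2+o(1)}$ least-squares problems, each with at most $n^{1+o(1)}$ columns.

**Theorem 2.** *Assume (1) and Assumption A. Fix $p$, and let $\mu$ have a bounded density. If $1\le q\le2$ and $\alpha\ge1/q$, then for all large $n$, uniformly over $f\in\mathcal F^\alpha_q(\rho)$ with $\|f\|_\infty\le B$,*
$$\mathbb E\|[\hat f_{\hat T_{\rm gr}}]-f\|_\mu^2\le n^{-\frac{2\alpha}{2\alpha+1}}e^{C\sqrt{\log n}}.$$

## 4 Comparison With Other Noise Distributions

**Ensembles and varying scales.** Call a noise law *regular* if its characteristic function $\chi_0$ is smooth away from $0$ and $\sup_{\omega\ne0}|\omega^r\chi_0^{(r)}(\omega)|<\infty$ for every $r$. The Gaussian, Laplace and Gamma laws are regular, and so are Student laws with odd degrees of freedom. These are the other laws tried in [2]. Write $\Psi_0$ for the corresponding function in (2), where a zero noise level now means no smoothing.

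**Proposition 3.** *Fix $p$, $\boldsymbol\sigma$, a density $\phi$ satisfying Assumption A, and a regular law. Let*
$$g=\sum_{k=1}^N\gamma_k\Psi_0(\cdot\,;\mathcal R_k,\boldsymbol\sigma_k),\qquad\sum_k|\gamma_k|\le1,$$
*with arbitrary, possibly overlapping, hyper-rectangles and arbitrary $\boldsymbol\sigma_k\in[0,\infty)^p$. For all $\eta>0$ and $\epsilon\in(0,1)$, one PR tree with noise $(\phi,\boldsymbol\sigma)$ and at most $C_\eta N\epsilon^{-\eta}$ leaves is within $\epsilon$ of $g$ in $\|\cdot\|$.*

This covers forests and boosted ensembles, including those in which each tree has its own noise vector.

**Gaussian noise.** Consider
$$f_\star(\mathbf x)=x_1+\mathbb 1_{\{x_1>1/2\}}.$$
For every $\alpha\ge1/2$, this function belongs to $\mathcal F^\alpha_{1/\alpha}(\rho)$ for some $\rho$ (Section C.1). Lognormal trees therefore approximate it faster than any power of $K$. Standard trees achieve $O(1/K)$, and Gaussian smoothing does not improve on that rate.

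**Theorem 3.** *There is an absolute constant $c>0$ such that every Gaussian PR tree $g$ of the form (2) with at most $K$ leaves satisfies*
$$\|g-f_\star\|\ge c/K,$$
*whatever its splitting points, weights and noise vector.*

Thus Proposition 1 fails for Gaussian noise when $\alpha=1/q>1$, even if $\boldsymbol\sigma$ is tuned to $K$ and to the target. The theorem concerns the trees themselves, without clipping.

## 5 Conclusion

One global noise vector is compatible with both unlimited smoothness and spatial adaptivity. Lognormal noise of any fixed scale gives both, whereas tuning the scale does not give Gaussian trees the same approximation power. These statements are asymptotic and do not predict which density is best for the small trees used in the experiments of [2]. It remains open whether a greedy procedure reaches the range $q<1$, and whether single splits can replace patches.

---

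# Supplementary Material

## A Approximation error

### A.1 Notation and assumptions

The Fourier transform is $\widehat g(\omega)=\int g(x)e^{-i\omega x}dx$. For functions, $\|\cdot\|_q$ is the $L^q$ (quasi-)norm on the whole space. Constants $C,c$ may change from line to line.

**Lemma A.1.** *Assumption A is preserved when $\xi$ is multiplied by a positive constant. It holds for $\xi=e^{vZ}$, with $Z$ standard normal and $v>0$.*

**Proof.** For the first claim only (A2) needs comment. If $\omega'\ge\omega$ are large, then $\log^2(\sigma\omega')-\log^2(\sigma\omega)\ge\frac12(\log^2\omega'-\log^2\omega)$.

The lognormal moments are $e^{v^2r^2/2}$. The law is infinitely divisible [18], so $\chi$ has no real zero. This proves (A1).

For the rest we use Laplace's method; see [3] for finer asymptotics. The function
$$\mathcal L(z)=\frac1{v\sqrt{2\pi}}\int\exp\Big(-e^y-\frac{(y-z)^2}{2v^2}\Big)dy$$
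is entire. It equals $\mathbb E\exp(-e^z\xi)$ for real $z$, hence for $|\operatorname{Im}z|\le\pi/2$ by analyticity and continuity. Thus $\chi(\omega)=\mathcal L(\log\omega-i\pi/2)$ for $\omega>0$, which provides the holomorphic extension.

For real $t$, let $U_t$ have density proportional to the integrand at $z=t$. Then, for real $\theta$,
$$|\mathcal L(t+i\theta)|=e^{\theta^2/2v^2}\mathcal L(t)\,\big|\mathbb Ee^{i\theta U_t/v^2}\big|,\qquad(\log\mathcal L)'(t)=\frac{\mathbb EU_t-t}{v^2}.$$
The mode $y_t$ of $U_t$ solves $v^2e^{y_t}+y_t=t$. Hence $y_t\to\infty$ and $y_t=O(\log t)$ as $t\to\infty$. The density of $U_t-y_t$ is proportional to
$$\exp\big(-e^{y_t}(e^u-1-u)-u^2/2v^2\big).$$
The function $e^u-1-u$ vanishes at $0$ and is bounded below by a positive constant outside each neighborhood of $0$. Therefore $\mathbb E|U_t-y_t|\to0$.

It follows that $|\mathcal L(t+i\theta)|\asymp\mathcal L(t)$ for large $t$, uniformly in $|\theta|\le\pi$, and that $(\log\mathcal L)'(t)=-(1+o(1))t/v^2$. Integrating gives (A2) and (A3). ∎

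Fix an even function $\beta$ with $0\le\beta\le1$, equal to $1$ on $[-1,1]$, supported in $[-2,2]$, and satisfying $\|\beta^{(r)}\|_\infty\le C^{r+1}(r!)^2$. The usual cutoff built from $e^{-1/x}$ has these properties. Define $W_j$ by $\widehat{W_j}=\beta(\cdot/2^j)$. Integrating by parts $r\asymp\sqrt{|x|}$ times gives $|W_0(x)|\le Ce^{-c\sqrt{|x|}}$.

For $\mathbf l\in\mathbb Z^p$, put
$$w_{\mathbf j,\mathbf l}(\mathbf x)=\prod_{i=1}^p2^{-j_i/2}W_{j_i}(x_i-2^{-j_i}l_i).$$
Since $|\beta|\le1$ and $\operatorname{supp}\beta\subset[-\pi,\pi]$, Parseval's identity gives
$$\Big\|\sum_{\mathbf l}\theta_{\mathbf l}w_{\mathbf j,\mathbf l}\Big\|_2\le\|\theta\|_{\ell^2}.\tag{5}$$
For a precision $\epsilon\in(0,1]$ we always write $\ell=\log(e/\epsilon)\ge1$.

### A.2 Dilations from translations

Let $\psi(x)=\sigma^{-1}\phi(-x/\sigma)$. In one dimension, $\Psi(\cdot\,;\mathcal R,\sigma)=\psi*\mathbb 1_{\mathcal R}$. By Lemma A.1, $\widehat\psi=\chi(\sigma\,\cdot)$ satisfies (A1)–(A3). In particular $\psi\in L^2$.

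**Lemma A.2.** *For $j\ge0$ and $\epsilon\in(0,1]$, there are a set $S$ and real numbers $a_t$ such that*
$$\Big\|W_j-\sum_{t\in S}a_t\psi(\cdot-t)\Big\|_2\le\epsilon,\qquad|S|\le(j+1)^5e^{C\sqrt\ell}.$$
*Moreover $S\subset\mathbb G_b$ for every integer $b\ge C(j+\ell)$.*

**Proof.** Fix $i_0$ with $2^{i_0-1}\ge\omega_0$. Write $\widehat{W_j}=\sum_im_i$, where
$$m_{i_0}=\beta(\cdot/2^{\min(j,i_0)}),\qquad m_i=\beta(\cdot/2^i)-\beta(\cdot/2^{i-1})\quad(i_0<i\le j).$$
Each $m_i$ is bounded by $1$ and supported in $|\omega|\le\Omega:=2^{i+1}$. For $i>i_0$ it vanishes on $|\omega|\le2^{i-1}$. It suffices to approximate the inverse transform of each $m_i$ within $\epsilon2^{-i}$. Fix $i$, and define a real Schwartz function $h$ by $\widehat h=m_i/\widehat\psi$.

**Step 1: sampling.** Let $\tau=2^{-i-\nu}$, with $\nu\ge1$ an integer. By Poisson summation, the function $\tau\sum_{t\in\tau\mathbb Z}h(t)\psi(\cdot-t)$ has Fourier transform
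$$\widehat\psi(\omega)\sum_{a\in\mathbb Z}\widehat h(\omega-2\pi a/\tau).$$
The term $a=0$ is $m_i$. If $a\ne0$ and $|\omega|\le\Omega$, then $|\omega+2\pi a/\tau|\ge2^\nu|a|\Omega$. By (A2),
$$\frac{|\widehat\psi(\omega+2\pi a/\tau)|}{|\widehat\psi(\omega)|}\le Ce^{-c(\log^2(2^\nu|a|\Omega)-\log^2\Omega)}\le Ce^{-c(\log^2|a|+\nu^2+\nu i)}.$$
For $|\omega|<\omega_0$ we used here that $|\widehat\psi|$ is bounded below on compact sets. The terms $a\ne0$ therefore have total $L^2$ norm at most $C2^{i/2}e^{-c(\nu^2+\nu i)}$. This is at most $\epsilon2^{-i-1}$ for $\nu=\lceil C\sqrt\ell\rceil$, with $C$ independent of $i$.

**Step 2: truncation of the bands $i>i_0$.** Discarding the points $|t|>R$ changes the sum by at most
$$\|\psi\|_2\,\tau\sum_{t\in\tau\mathbb Z,\ |t|>R}|h(t)|.\tag{6}$$
Discs of radius $2^{i-3}$ centered in $[2^{i-1},2^{i+1}]$ lie in the sector of (A3). Cauchy's estimate gives $|(1/\widehat\psi)^{(r)}|\le e^{Ci^2}r!\,2^{-(i-3)r}$ on that interval. The same bound holds at negative frequencies by conjugation. Leibniz's rule then yields
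$$\|\widehat h^{(r)}\|_\infty\le e^{Ci^2}C^r(r!)^22^{-ir}.$$
Integrating by parts $r$ times and optimizing over $r\ge0$, we get
$$|h(x)|\le\exp\big(Ci^2-c\sqrt{2^i|x|}\big).$$
Thus (6) is at most $\epsilon2^{-i-1}$ for $R=C2^{-i}(i^2+\ell)^2$. The number of points kept is at most $C2^\nu(i^2+\ell)^2\le(i+1)^4e^{C\sqrt\ell}$.

**Step 3: truncation of the band $i_0$.** Put $u=1/\widehat\psi$. By (A1), on $|\omega|\le2^{i_0+1}$ we have $|u|\le A$ for some $A$, and $|\widehat\psi^{(s)}|\le e^{C_1s^2}$ for $s\ge1$. We claim that $|u^{(r)}|\le Ae^{C_2r^2}$ there, for $C_2$ large. Differentiating $u\widehat\psi=1$ and using induction,
$$|u^{(r)}|\le A^2\sum_{s=1}^r\binom rse^{C_1s^2+C_2(r-s)^2}\le A^2e^{C_2r^2}\sum_{s=1}^re^{-(C_2-C_1-1)rs}\le Ae^{C_2r^2}.$$
Hence $|h(x)|\le Ce^{Cr^2}|x|^{-r}$ for every $r$, and so $|h(x)|\le Ce^{-c\log^2|x|}$ for $|x|\ge1$. Now $R=e^{C\sqrt\ell}$ makes (6) at most $\epsilon2^{-i_0-1}$, and at most $e^{C\sqrt\ell}$ points are kept.

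Summing over the at most $j+1$ bands proves the two bounds. All points are multiples of $2^{-\max(j,i_0)-\nu}$ and have modulus at most $e^{C\sqrt\ell}$, which gives the last claim. ∎

### A.3 From translates to cells

**Lemma A.3.** *Let $|\mathbf j|=m$, $\epsilon\in(0,1]$ and $b\ge C(m+\ell)$. There are a set $I_{\mathbf j}\subset\mathbb Z^p$ and functions $\tilde w_{\mathbf j,\mathbf l}$, equal to zero for $\mathbf l\notin I_{\mathbf j}$, such that:*

*(i) $|I_{\mathbf j}|\le2^me^{C\sqrt\ell}$;*

*(ii) each $\tilde w_{\mathbf j,\mathbf l}$ is a linear combination of at most $(m+1)^{5p}e^{C\sqrt\ell}$ functions $\Psi(\cdot\,;Q,\boldsymbol\sigma)$, with $Q$ a $b$-cell;*

*(iii) $\big\|\sum_{\mathbf l}\theta_{\mathbf l}(w_{\mathbf j,\mathbf l}-\tilde w_{\mathbf j,\mathbf l})\big\|\le\epsilon\|\theta\|_{\ell^2}$ for every $\theta\in\ell^2(\mathbb Z^p)$.*

**Proof.** Suppose first that $p=1$. Let $\tilde W$ be the approximant of Lemma A.2 convolved with $2^b\mathbb 1_{[0,2^{-b})}$. This turns each translate of $\psi$ into a multiple of $\Psi(\cdot\,;Q,\sigma)$ for a cell $Q$. Since $\|W_j'\|_2\le C2^{3j/2}$,
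$$\|W_j-\tilde W\|_2\le\epsilon+2^{-b}\|W_j'\|_2\le2\epsilon.$$
Let $I_j=\{l:|l|\le2^j+C\ell^2\}$, and set $\tilde w_{j,l}=2^{-j/2}\tilde W(\cdot-2^{-j}l)$ for $l\in I_j$. The translated cells are $b$-cells if the constant in the condition on $b$ is large enough. This gives (i) and (ii).

The intervals $[0,1]-2^{-j}l$, $l\in\mathbb Z$, cover almost every point exactly $2^j$ times. Therefore
$$\sum_l\|w_{j,l}-\tilde w_{j,l}\|^2\le\|W_j-\tilde W\|_2^2+\sum_{l\notin I_j}\int_{|y|\ge|l|-2^j}W_0(y)^2dy\le5\epsilon^2.$$
Consider the operators $\theta\mapsto\sum\theta_lw_{j,l}$ and $\theta\mapsto\sum\theta_l\tilde w_{j,l}$ from $\ell^2$ to $L^2[0,1]$. They differ by at most $3\epsilon$ in norm, and the first has norm at most $1$ by (5).

For general $p$, take tensor products, using $\sigma_i$ in coordinate $i$. The two operators now differ by at most $(1+3\epsilon)^p-1\le4^p\epsilon$. Replacing $\epsilon$ by $4^{-p}\epsilon$ completes the proof. ∎

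### A.4 Proof of Proposition 1

**Step 1: coefficients.** Let $m=|\mathbf j|$. By (3) and the sampling theorem,
$$f_{\mathbf j}=\sum_{\mathbf l}\theta_{\mathbf j,\mathbf l}w_{\mathbf j,\mathbf l},\qquad\theta_{\mathbf j,\mathbf l}=2^{-m/2}f_{\mathbf j}(2^{-j_1}l_1,\dots,2^{-j_p}l_p).$$
The Plancherel–Pólya inequality [19, §1.3.3] states that $\sum_{\mathbf l\in\mathbb Z^p}|g(\mathbf l)|^q\le C_{p,q}\|g\|_q^q$ for every $q>0$ and every $g$ with spectrum in $[-1,1]^p$. After rescaling, it gives $\|\theta_{\mathbf j}\|_{\ell^q}\le C\rho2^{-(\alpha-\kappa)m}$. By homogeneity we may assume
$$\|\theta_{\mathbf j}\|_{\ell^q}\le2^{-(\alpha-\kappa)m}.\tag{7}$$
Since $q\le2$, (5) and (7) imply, for $M\ge1$,
$$\sum_{|\mathbf j|>M}\|f_{\mathbf j}\|_2\le CM^{p-1}2^{-(\alpha-\kappa)M}.\tag{8}$$

Order the entries of $\theta_{\mathbf j}$ by decreasing modulus, $\theta_1^*\ge\theta_2^*\ge\cdots$. Then $\theta_r^*\le r^{-1/q}\|\theta_{\mathbf j}\|_{\ell^q}$, and so
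$$\Big(\sum_{s\ge r}(\theta_s^*)^2\Big)^{1/2}\le(\theta_r^*)^{1-q/2}\|\theta_{\mathbf j}\|_{\ell^q}^{q/2}\le r^{-\kappa}2^{-(\alpha-\kappa)m}.\tag{9}$$

**Step 2: allocation of precision.** Let $M=\lceil\alpha\log_2N/(\alpha-\kappa)\rceil$. Discard the terms with $|\mathbf j|>M$. By (8), this costs at most $CM^{p-1}N^{-\alpha}$.

Divide each remaining $\theta_{\mathbf j}$ into shells $u=0,\dots,m$. For $u<m$, shell $u$ holds the ranks in $[2^u,2^{u+1})$. Shell $m$ holds all ranks from $2^m$ on. By (9) and $u\le m$, shell $u$ has $\ell^2$ norm at most $2^{-u\alpha}$.

If $2^u>N$, discard the shell. Otherwise replace its atoms by those of Lemma A.3 with $\epsilon=(2^u/N)^\alpha$. In both cases the error is at most $N^{-\alpha}$. A retained shell uses at most
$$2^u(M+1)^{5p}\exp\Big(C\sqrt{1+\alpha\log(N/2^u)}\Big)\le CN(M+1)^{5p}$$
cells, where part (i) of the lemma handles $u=m$. Any $b\ge C\log N$ serves for all shells.

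**Step 3: the tree.** There are at most $(M+1)^{p+1}$ shells. We have obtained a combination of at most $CN(\log N)^{6p+1}$ smoothed $b$-cells, with error at most $CN^{-\alpha}(\log N)^{p+1}$. Insert these cells one by one, starting from the root, and give weight zero to all other leaves. Each insertion adds at most $2p$ leaves and preserves the cells already inserted. ∎

## B Estimation error and rates

### B.1 Proof of Proposition 2

The number of $K$-leaf trees in $\mathcal T_n$ is at most $(4p|\mathbb G_{b_n}|)^K\le e^{CKL_n}$. Let $\mathcal V_T$ be the linear space of functions (2) on $T$. Let $\Pi_T$ be the empirical orthogonal projection onto the span of $\mathcal V_T$ and $f$. Expanding the square gives
$$\operatorname{crit}(T)-\|Y-f\|_n^2\ge\tfrac12\|\hat f_T-f\|_n^2-2\|\Pi_T\varepsilon\|_n^2+\lambda|T|.$$
Given the design, $n\|\Pi_T\varepsilon\|_n^2/\tilde\sigma^2$ is chi-square with at most $|T|+1$ degrees of freedom. Hence $\mathbb E\exp(n\|\Pi_T\varepsilon\|_n^2/4\tilde\sigma^2)\le2^{|T|}$. Put
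$$Z_1=\max_T\big(2\|\Pi_T\varepsilon\|_n^2-\lambda|T|/2\big)_+.$$
For $C_0$ large, a union bound gives $\mathbb P(Z_1>t)\le e^{-nt/8\tilde\sigma^2}$, so $\mathbb EZ_1\le\lambda$.

We next use two facts from [11].

- By Theorem 11.2 there, for a class $\mathcal H$ bounded by $2B$,
$$\mathbb P(\exists h\in\mathcal H:\|h\|_\mu>2\|h\|_n+u)\le3\,\mathcal N(cu)\,e^{-cnu^2/B^2},$$
where $\mathcal N$ bounds the $L^2$ covering numbers of $\mathcal H$ on $2n$ points.
- By Theorems 9.4 and 9.5 there, the clipped elements of a $K$-dimensional linear space satisfy $\mathcal N(cu)\le n^{CK}$ for $u\ge B/\sqrt n$.

Apply these to $\{[g]-f:g\in\mathcal V_T\}$ with $2u^2=\lambda|T|+t$, and sum over $T$. Since $\|[g]-f\|_n\le\|g-f\|_n$, the variable
$$Z_2=\max_T\sup_{g\in\mathcal V_T}\big(\|[g]-f\|_\mu^2-8\|g-f\|_n^2-\lambda|T|\big)_+$$
satisfies $\mathbb P(Z_2>t)\le e^{-cnt/B^2}$. Thus $\mathbb EZ_2\le\lambda$ for $C_0$ large. For all $T$ simultaneously,
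$$\|[\hat f_T]-f\|_\mu^2\le16\big(\operatorname{crit}(T)-\|Y-f\|_n^2+Z_1\big)+Z_2.$$
Taking expectations concludes the proof. ∎

### B.2 Proof of Theorem 1

For a deterministic tree $T\in\mathcal T_n$ and a deterministic $g\in\mathcal V_T$,
$$\mathbb E\big[\operatorname{crit}(\hat T)-\|Y-f\|_n^2\big]\le\|g-f\|_\mu^2+\lambda|T|.$$
A PR tree that splits only on the $d$ relevant variables depends only on them. Apply Proposition 1 in dimension $d$, with $N=(n/L_n)^{1/(2\alpha+1)}$ and $b=b_n$. Since the density is bounded, the right side is at most
$$CN^{-2\alpha}(\log n)^{2d+2}+C\lambda N(\log n)^{6d+1}.$$
Proposition 2 gives the claim. If $N<2$ or $b_n<C\log N$, the trivial bound $4B^2$ suffices after enlarging the constant. ∎

### B.3 Proof of Theorem 2

Let $M=\lceil\log_2n\rceil$. For each $|\mathbf j|\le M$, apply Lemma A.3 with $\epsilon=1/n$ and $b=b_n$, which is allowed for large $n$. For $\mathbf l\in I_{\mathbf j}$, the cells used by $\tilde w_{\mathbf j,\mathbf l}$ form a *patch of level $|\mathbf j|$*. Write $\Gamma$ for any quantity of the form $e^{C\sqrt{\log n}}$. Each patch has at most $\Gamma$ cells, and at most $2^{m_0}\Gamma$ patches have level at most $m_0$.

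**Step 1: a comparison function.** Consider the run with $N=2^{m_0}\asymp n^{1/(2\alpha+1)}$. We use (7)–(9), now up to a constant factor. Put $g=g_0+g_1$, where
$$g_0=\sum_{|\mathbf j|\le m_0}\sum_{\mathbf l}\theta_{\mathbf j,\mathbf l}\tilde w_{\mathbf j,\mathbf l},\qquad g_1=\sum_{m_0<|\mathbf j|\le M}\ \sum_{\mathbf l\in J_{\mathbf j}}\theta_{\mathbf j,\mathbf l}\tilde w_{\mathbf j,\mathbf l},$$
and $J_{\mathbf j}$ indexes the $N$ entries of $\theta_{\mathbf j}$ of largest modulus. Since $\alpha-\kappa\ge1/2$, Lemma A.3(iii), (8) and (9) give
$$\|f-g\|\le CM^p\big(n^{-1}+n^{-1/2}+N^{-\alpha}\big)\le CM^pN^{-\alpha}.$$

Let $V=\sum|\theta_{\mathbf j,\mathbf l}|\,\|\tilde w_{\mathbf j,\mathbf l}\|_n$, summed over the terms of $g_1$. As $q\ge1$, Hölder's inequality gives, for $|\mathbf j|>m_0$,
$$\sum_{\mathbf l\in J_{\mathbf j}}|\theta_{\mathbf j,\mathbf l}|\le CN^{1-1/q}N^{-(\alpha-\kappa)}=CN^{1/2-\alpha}.$$
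Also $\|\tilde w_{\mathbf j,\mathbf l}\|\le2$. Minkowski's inequality and the density bound yield $\mathbb EV^2\le CM^{2p}N^{1-2\alpha}$.

**Step 2: the greedy steps.** We follow the argument of [4]. Splitting a leaf can only enlarge $\mathcal V_T$, because $\Psi$ is additive in the region. Let $r_s$ be the residual after $s$ greedy steps, and put $a_s=\|r_s\|_n^2-\|Y-g\|_n^2$. The sequence $(a_s)$ is nonincreasing. The residual is orthogonal to the current fit and to $g_0$, so $a_s\le2\langle r_s,g_1\rangle_n$.

If $a_s>0$, some atom $\tilde w$ of $g_1$ with $\|\tilde w\|_n>0$ therefore satisfies
$$\frac{|\langle r_s,\tilde w\rangle_n|}{\|\tilde w\|_n}\ge\frac{a_s}{2V}.$$
Inserting its patch puts $\tilde w$ in the span, so $a_{s+1}\le a_s-a_s^2/(4V^2)$. If $a_N>0$, it follows that $1/a_{s+1}\ge1/a_s+1/(4V^2)$ for all $s<N$. In every case, $a_N\le4V^2/N$.

**Step 3: conclusion.** The final tree of this run has at most $N\Gamma$ leaves. Thus
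$$\mathbb E\big[\operatorname{crit}(\hat T_{\rm gr})-\|Y-f\|_n^2\big]\le\|f-g\|_\mu^2+\frac{4\,\mathbb EV^2}N+\lambda N\Gamma\le n^{-\frac{2\alpha}{2\alpha+1}}\Gamma.$$
Proposition 2 concludes the proof. ∎

## C Other noise distributions

### C.1 Proof of Proposition 3

Fix $\alpha\ge1/2$ and $q=1/\alpha$, and work first in one dimension. For a smooth compactly supported $H$, the pieces $H*W_0$ and $H*(W_j-W_{j-1})$ are Schwartz functions whose $L^q$ norms decay faster than any power of $2^{-j}$. Multiplying by a fixed cutoff equal to $1$ on $[0,1]$, we see that every smooth function belongs to $\mathcal F^\alpha_q(\rho)$, with $\rho$ controlled by finitely many of its derivatives near $[0,1]$.

Let $\xi_0$ follow the regular law, and let $G(x)=\mathbb P(x+\sigma\xi_0\le t)$. Almost everywhere,
$$G=G*W_0+\sum_{j\ge1}G_j,\qquad G_j=G*(W_j-W_{j-1}).$$
Each derivative of $G*W_0$ is bounded uniformly in $t$ and $\sigma$. Moreover,
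$$G_j(x)=-\frac1{2\pi}\int\frac{\beta(z)-\beta(2z)}{iz}\,\chi_0(\sigma2^jz)\,e^{iz2^j(x-t)}dz.$$
By regularity, each derivative of the factor multiplying the exponential is bounded uniformly in $\sigma$ and $j$. Hence $|G_j(x)|\le C_r(1+2^j|x-t|)^{-r}$ for every $r$, and $\|G_j\|_q\le C2^{-j\alpha}$. The spectrum of $G_j$ lies in $[-2^{j+1},2^{j+1}]$. So $G\in\mathcal F^\alpha_q(\rho)$, uniformly in $t\in\mathbb R$ and $\sigma\ge0$.

Definition (3) is preserved by finite sums and tensor products, up to a change of $\rho$. Consequently $f_\star$ and all the functions $\Psi_0(\cdot\,;\mathcal R_k,\boldsymbol\sigma_k)$ lie in a single class $\mathcal F^\alpha_{1/\alpha}(\rho_\alpha)$ in dimension $p$.

Take $\alpha>1/\eta$. The proof of Proposition 1 approximates each $\Psi_0(\cdot\,;\mathcal R_k,\boldsymbol\sigma_k)$ within $\epsilon$ by at most $C_\eta\epsilon^{-\eta}$ smoothed $b$-cells, with a common $b$. Add these approximants with weights $\gamma_k$, and insert all the cells into one tree. ∎

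### C.2 Proof of Theorem 3

Fix all coordinates but the first, and call the resulting function $F$. Its derivative has the form
$$F'(z)=\sum_{k=1}^Kc_ke^{-(z-t_k)^2/2\sigma^2},\qquad\sigma=\sigma_1.$$
By Fubini's theorem, it suffices to prove $\|D\|\ge c/K$ in one dimension, where $D=F-f_\star$. We use a rank argument of the classical Prony–Hankel type.

Let $E(z)=e^{-z^2/2\sigma^2}$. Given smooth compactly supported functions $u_a,v_a$, $0\le a<2K$, define the matrix
$$\mathbf M(G)_{aa'}=-\frac12\iint G(x+y)E(x-y)\big(u_a'(x)v_{a'}(y)+u_a(x)v_{a'}'(y)\big)dx\,dy.\tag{10}$$
Since $\partial_x+\partial_y$ annihilates $E(x-y)$, integration by parts gives
$$\mathbf M(G)_{aa'}=\iint G'(x+y)E(x-y)u_a(x)v_{a'}(y)\,dx\,dy,\tag{11}$$
with $G'$ understood as a distribution. The identity
$$(x+y-t)^2+(x-y)^2=2(x-t/2)^2+2(y-t/2)^2$$
shows that $F'(x+y)E(x-y)$ is a sum of $K$ products of a function of $x$ and a function of $y$. So $\mathbf M(F)$ has rank at most $K$. By the Eckart–Young theorem,
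$$\|\mathbf M(D)\|_{\rm F}^2\ge K\,s_{\min}(\mathbf M(f_\star))^2,\tag{12}$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm and $s_{\min}$ the smallest singular value.

Fix a smooth $u\ge0$ supported in $[0,1]$ with $\|u\|_2=1$. Let $h=1/(8AK)$, where $A\ge2$ is an absolute constant chosen below.

**Case 1: $\sigma\le h$. The linear part is the obstacle.** Take $u_a(x)=v_a(x)=h^{-1/2}u(x/h-Aa)$. On the supports, $0\le x+y<1/2$, so $f_\star'=1$. Put
$$e_{aa'}=\int_{|z-A(a-a')h|\le h}E(z)\,dz.$$
Then $e_{aa}\le\sqrt{2\pi}\,\sigma$. For $a\ne a'$, the bound $E(z)\le2\sigma^2/z^2$ gives $e_{aa'}\le16\sigma/(A^2(a-a')^2)$.

By (11), the off-diagonal entries of the symmetric matrix $\mathbf M(f_\star)$ are at most $Ce_{aa'}$. Its diagonal entries equal
$$\sigma\int e^{-z^2/2}\int u(y)\,u(y+\sigma z/h)\,dy\,dz\ge c\sigma.$$
Neither constant depends on $A$. For $A$ large, diagonal dominance gives $s_{\min}(\mathbf M(f_\star))\ge c\sigma/2$.

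The intervals $J_r=[Arh,(Ar+2)h]$ have disjoint interiors. By (10) and the Cauchy–Schwarz inequality,
$$|\mathbf M(D)_{aa'}|\le Ch^{-3/2}e_{aa'}\|D\|_{L^2(J_{a+a'})}.$$
Summing over $a+a'$ and $a-a'$ gives $\|\mathbf M(D)\|_{\rm F}^2\le C\sigma^2h^{-3}\|D\|^2$. Hence (12) yields $\|D\|^2\ge cKh^3\ge c/K^2$.

**Case 2: $\sigma>h$. The jump is the obstacle.** Put $\delta=h/(2K)$ and
$$u_a(x)=\delta^{-1/2}u\big((x-\tfrac14)/\delta-a\big),\qquad v_a(y)=u_a(\tfrac12-y).$$
Both families are orthonormal. They are supported in $[\frac14,\frac14+h]$ and $[\frac14-h,\frac14]$ respectively, where $E(x-y)\ge e^{-2}$.

The derivative of $f_\star$ is $1$ plus a Dirac mass at $1/2$. In (11), the Dirac mass contributes a diagonal matrix with entries at least $e^{-2}$. By Bessel's inequality, the constant contributes a matrix of Frobenius norm at most $h\le1/16$. Thus $s_{\min}(\mathbf M(f_\star))\ge e^{-2}-1/16>1/16$.

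Each of the families $(u_a'\otimes v_{a'})$ and $(u_a\otimes v_{a'}')$ is orthogonal, with norms $C/\delta$. Bessel's inequality in (10) gives $\|\mathbf M(D)\|_{\rm F}^2\le C\delta^{-2}h\|D\|^2$. By (12), $\|D\|^2\ge cK\delta^2/h\ge c/K^2$. ∎
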